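# THE OPTIMAL EXPONENT IN GAUSSIAN APPROXIMATIONS OF THE PRODUCT-LIMIT QUANTILE PROCESS FOR RAPIDLY MIXING CENSORED DATA WITH NONDEGENERATE COVARIANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the product-limit quantile process of censored data whose strong mixing coefficients decrease faster than every power. We work on compact intervals of observable levels, where the lifetime density is smooth and positive and the limit covariance is nondegenerate. For every such model we determine the best exponent $\kappa^*$ of uniform approximation, in truncated mean, by continuous mean zero Gaussian processes. It lies in $[1/4,1/2]$ and is given by the response of the limit covariance to small changes of time. Every smaller exponent is attained almost surely by copies of the limit process. If the pairs of lifetimes have uniformly bounded densities, then $\kappa^*=\min(1/2,\,1/4+\gamma/2)$, where $\gamma$ is the Hölder exponent of the censoring distribution. If the law of an uncensored pair charges an off-diagonal set of Hausdorff dimension $d$ in the range considered, no exponent above $d/4$ is possible, even in probability. Every value in $[1/4,1/2]$ occurs for 1-dependent lifetimes.

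## 1. Introduction and Preliminaries

Let $\{X_i\}$ be nonnegative lifetimes with distribution function $F$, and let $\{Y_i\}$ be nonnegative censoring times with distribution function $G$. The data are
$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i),\qquad 1\le i\le n.$$
Put $\overline H=1-H=(1-F)(1-G)$ and $F_*(x)=P(Z_1\le x,\delta_1=1)$. Their empirical versions are
$$\overline Y_n(x)=\frac1n\sum_{i=1}^n I(Z_i\ge x),\qquad \overline N_n(x)=\frac1n\sum_{i=1}^n I(Z_i\le x,\delta_i=1).$$
The product-limit (PL) estimator is given by $1-\widehat F_n(x)=\prod_{z\le x}(1-d\overline N_n(z)/\overline Y_n(z))$. Let $Q$ and $Q_n$ be the left continuous inverses of $F$ and $\widehat F_n$, and let $f=F'$. The PL-quantile process is
$$\rho_n(p)=\sqrt n\,f(Q(p))\,[Q(p)-Q_n(p)].\tag{1.1}$$

For independent uncensored data, Csörgő and Révész (1978) approximated $\rho_n$ by a sequence of Brownian bridges with error $O(n^{-1/2}\log n)$. Their proof represents order statistics by sums of independent exponential variables. Without that representation, the usual method is to replace $\rho_n$ by the empirical process, which costs at least $n^{-1/4}$ (Kiefer, 1970).

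For independent censored data, the PL-process has Gaussian approximations of order $n^{-1/2}$ up to logarithms (Burke et al., 1981, 1988; Major and Rejtő, 1988). For the PL-quantile process, Aly et al. (1985) obtained the order $n^{-1/4}$ up to logarithms. We know of no published improvement of that exponent.

For dependent data, Dedecker et al. (2013, 2014) obtained polynomial rates for the empirical process, and Kulik (2007) obtained Kiefer's rate for the quantiles of linear processes. Li and Wu (2026) recently avoided a similar fourth-root loss for finite-dimensional partial sums with a random clock, using the independent increments of Brownian motion. Under censoring and strong mixing, Cai (1998) and Ould-Saïd and Sadki (2005) gave linear representations of $\widehat F_n$ and $Q_n$. Fakoor and Nakhaee Rad (2008) stated Gaussian approximations of both processes with error $O((\log n)^{-\lambda})$, and pointed out the gap between this rate and the independent one.

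The aim of this paper is to find the true exponent for $\rho_n$, separately for each model that satisfies the assumptions below. The exponent is not governed by the mixing rate, since it takes all values from $1/4$ to $1/2$ on 1-dependent sequences. The upper bound on the error compares the PL estimator with a Brownian flow, whose law is invariant under inversion. The lower bound uses the third moments created by inversion.

**Definition 1.** *The strong mixing coefficient $\alpha(k)$ of a stationary sequence is the supremum of $|P(E\cap E')-P(E)P(E')|$ over events $E$ determined by the terms of index at most $0$ and events $E'$ determined by the terms of index at least $k$.*

We index the sequences by $\mathbb Z$ and write $U_i=F(X_i)$. The influence function of the PL estimator (Lo and Singh, 1986) and its long-run covariance are
$$\xi_i(t)=(1-t)\left\{\frac{\delta_iI(Z_i\le Q(t))}{\overline H(Z_i)}-\int_0^{Z_i\wedge Q(t)}\frac{dF_*}{\overline H^{\,2}}\right\},\tag{1.2}$$
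$$\Gamma(s,t)=\sum_{k\in\mathbb Z}E\,\xi_0(s)\xi_k(t).\tag{1.3}$$
Let $B$ be a continuous mean zero Gaussian process with covariance $\Gamma$. The process in formula (3.1) of Fakoor and Nakhaee Rad (2008) accounts only for the second term of (1.2). Both terms are needed, and no result of that paper is used here.

**Assumptions.** Fix $0<a<b<1$.

(1) The sequences $\{X_i\}$ and $\{Y_i\}$ are stationary and independent of each other, and $F$ and $G$ are continuous.

(2) The mixing coefficients of both sequences are $O(k^{-A})$ for every $A>0$.

(3) $G(Q(b))<1$, and $F$ is twice continuously differentiable with $f>0$ on a neighbourhood of $[Q(a),Q(b)]$.

(4) For some $c>0$, the kernel $\Gamma(s,t)-c\,(s\wedge t)$ is nonnegative definite on $[a,b]^2$.

Assumption (2) includes the rate $\exp(-\log^{1+\zeta}k)$ of Fakoor and Nakhaee Rad. Apart from (4), nothing is assumed about the regularity of the joint laws.

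Section 2 states the results, and Section 3 proves them.

## 2. Main Results

The letter $T$ always denotes a compact subinterval of $(a,b)$ of positive length. Let $\kappa^*$ be the supremum of the numbers $\kappa$ with the following property. For every $T$ there are continuous mean zero Gaussian processes $\mathcal G_n$, with arbitrary covariances and on an extension of the probability space, such that
$$E\Big[1\wedge\sup_{p\in T}|\rho_n(p)-\mathcal G_n(p)|\Big]=O(n^{-\kappa}).\tag{2.1}$$

Write $\|g\|_{H^1(T)}^2=\int_T(g^2+g'^2)$. For a kernel $D$ on $T^2$, put
$$\|D\|_T=\inf_{D=D_1+D_2}\Big\{\sup_s\|D_1(s,\cdot)\|_{H^1(T)}+\sup_t\|D_2(\cdot,t)\|_{H^1(T)}\Big\}.\tag{2.2}$$
Let $\mathcal D_T(h)$ be the set of time changes $\phi(t)=t+hw(t)$, $t\in T$, for which
$$|w|\le1,\qquad |w(s)-w(t)|\le\min\{|s-t|^{1/2},\,|s-t|/(2h)\}.$$
Write $(D\circ\phi)(s,t)=D(\phi(s),\phi(t))$. For small $h$, define
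$$\omega_T(h)=\sup_{\phi\in\mathcal D_T(h)}\|\Gamma\circ\phi-\Gamma\|_T,\qquad \sigma^*=\inf_T\ \liminf_{h\downarrow0}\frac{\log\omega_T(h)}{\log h}.\tag{2.3}$$

**Theorem 1.** *Under Assumptions (1)–(4),*
$$\kappa^*=\tfrac12\min(1,\sigma^*)\in[\tfrac14,\tfrac12].\tag{2.4}$$
*Moreover, for every $T$ and every $\kappa<\kappa^*$, an extension of the probability space carries copies $B_n$ of $B$ such that*
$$P\Big(\sup_{p\in T}|\rho_n(p)-B_n(p)|>n^{-\kappa}\Big)=O(n^{-A})\quad\text{for every }A>0.\tag{2.5}$$
*In particular, the error is $O(n^{-\kappa})$ almost surely.*

Thus the limit covariance alone determines the exponent, and no other sequence of covariances gives a better one.

**Remark 1.** Assumption (4) holds whenever the $Y_i$ are independent and $G(Q(a))>0$, whatever the dependence among the lifetimes. It also holds when both sequences are independent. This is proved at the end of Section 3.

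**Remark 2.** Factors $n^{o(1)}$ are not determined here. The $B_n$ are not claimed to be sections of one Kiefer process. In that form the exponent cannot exceed $1/4$ even for independent uniform data (Deheuvels, 1997). The optimality in Theorem 1 refers to the mean error (2.1), while part (b) of the next theorem holds in probability.

The next theorem relates the exponent to the geometry of the laws of pairs. Put
$$\mu_k(E)=P\{(U_0,U_k)\in E,\ \delta_0=\delta_k=1\}.$$

**Theorem 2.** *Suppose that Assumptions (1)–(4) hold.*

*(a) Let $1\le d\le2$ and $0\le\gamma\le1/2$. Suppose that $\mu_k(I\times J)\le Ch^d$ for all $k\ge1$ and all intervals $I,J\subset[a,b]$ of length $h$. Suppose also that $G\circ Q$ is Hölder continuous of order $\gamma$ on every $T$. Then $\kappa^*\ge\min(d/4,\ 1/4+\gamma/2)$.*

*(b) Let $\kappa\le1/2$. Suppose that $\sup_T|\rho_n-\mathcal G_n|=O_P(n^{-\kappa})$ for some $T$ and some continuous Gaussian processes $\mathcal G_n$. Then $\mu_k(E)=0$ for every $k$ and every Borel set $E$ that lies in the interior of $T^2$, avoids the diagonal, and has Hausdorff dimension less than $4\kappa$.*

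**Corollary 1.** *Under Assumptions (1)–(4), suppose that the pairs $(U_0,U_k)$, $k\ge1$, have uniformly bounded densities on $[a,b]^2$. Let $\gamma$ be the supremum of the orders at which $G\circ Q$ is Hölder continuous on every $T$. Then*
$$\kappa^*=\min\big(\tfrac12,\ \tfrac14+\tfrac\gamma2\big).$$

This covers the classical independent model. There, the Csörgő–Révész exponent survives censoring exactly when $\gamma\ge1/2$.

**Corollary 2.** *Let $\kappa_0\in[1/4,1/2]$ and $T=[1/4,3/4]$. There are stationary 1-dependent uniform lifetimes and independent uniform censoring times for which (2.5) holds for every $\kappa<\kappa_0$, while for $\kappa>\kappa_0$ no continuous Gaussian processes satisfy $\sup_T|\rho_n-\mathcal G_n|=O_P(n^{-\kappa})$.*

## 3. Proofs

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $u\prec v$, or $u=O_\prec(v)$, if $P(|u|>n^\eta v)$ is negligible for every $\eta>0$, uniformly in the parameters. This relation survives maxima over polynomially many indices. It passes to expectations and integrals when the moments are polynomially bounded, as they are wherever we use this. Put $\varepsilon=n^{-1/2}$ and $\Psi_n=\widehat F_n\circ Q$.

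We use the following standard facts.

* The pairs $(X_i,Y_i)$ satisfy Assumption (2). Variables bounded by $1$ and separated by $k$ steps have covariance at most $4\alpha(k)$ in absolute value (see Bradley, 2005).
* On polynomials of bounded degree in Gaussian variables, all $L^p$ norms with $p<\infty$ are equivalent (Janson, 1997). So such a polynomial is $\prec$ its $L^2$ norm, and its modulus exceeds half that norm with probability bounded below.
* If $P(W\in E)\le P(\operatorname{dist}(W',E)\le r)+r'$ for all closed $E$, then some coupling has $P(\|W-W'\|>r)\le r'$ (Strassen, 1965).

Couplings are glued along common marginals without further mention. It suffices to construct them for fixed $\eta$ and $A$, since one may then let $\eta\to0$ and $A\to\infty$ slowly with $n$.

On $[a,b]$, the function $\xi_i$ is bounded. The measure $d\xi_i$ consists of an atom of mass $\delta_i/(1-G(X_i))$ at $U_i$ and a bounded density. Since $U_i$ is uniform,
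$$E|\xi_0(s)-\xi_0(t)|\le C|s-t|,\qquad E\Big(\int g\,d\xi_0\Big)^2\le C\|g\|_2^2.\tag{3.1}$$
Let $\Gamma_m$ be the sum (1.3) restricted to $|k|<m$. Then $\Gamma-\Gamma_m=O(m^{-A})$ uniformly, for every $A$, and $\Gamma_m$ is Lipschitz with constant $Cm$. Also
$$\partial_s\partial_t\Gamma_m=\nu_0+\sum_{0<|k|<m}\nu_k+O(m).\tag{3.2}$$
Here $\nu_0$ is the measure $dt/(1-G(Q(t)))$ on the diagonal, $\mu_k\le\nu_k\le C\mu_k$, and $O(m)$ is a function bounded by $Cm$. In particular, $\Gamma$ is Hölder continuous of every order below $1$, and $B$ of every order below $1/2$.

The first five lemmas give the approximation in Theorem 1.

**Lemma 1.** *Given $T$ and $A$, there is a random trigonometric polynomial $\widetilde B$, linear in $B$ and of degree at most a power of $n$, such that, with $\widetilde\Gamma$ denoting its covariance,*
$$\sup_T|\widetilde B-B|\prec n^{-A},\qquad |\nabla\widetilde\Gamma|\prec1,\qquad E\Big(\int g\widetilde B'\Big)^2\prec\|g\|_2^2.\tag{3.3}$$

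**Proof.** Multiply $B$ by a function in $C_c^\infty(a,b)$ equal to $1$ near $T$. Take the Fejér mean of order $n^C$ on $\mathbb R/2\pi\mathbb Z$, with $C$ large. The first bound follows from Hölder continuity. For the others, write $\Gamma=\Gamma_m+(\Gamma-\Gamma_m)$ with $m=\lceil n^\eta\rceil$. By (3.1), the first part gives the bounds with constant $Cm$. After smoothing, the second part and its derivatives of order at most two are negligible. $\square$

**Lemma 2.** $\ \sup_{a\le t\le b}\big|\Psi_n(t)-t-n^{-1}\sum_{i=1}^n\xi_i(t)\big|\prec n^{-1}$.

**Proof.** Let $g_i=g(X_i,Y_i)$ with $|g|\le1$. Split $\sum(g_i-Eg_i)$ into sums along progressions of step $\lceil n^\eta\rceil$. Each moment of fixed order of such a sum differs negligibly from its value for independent terms. Rosenthal's inequality therefore gives $\sum(g_i-Eg_i)\prec(nEg_0^2)^{1/2}+1$.

By a grid and monotonicity, the increments of $\overline Y_n-\overline H$ and $\overline N_n-F_*$ over all $[x,x']\subset[0,Q(b)]$ are simultaneously
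$$\prec n^{-1/2}\big(H(x')-H(x)+n^{-1}\big)^{1/2}.$$
The same then holds for $L_n=1/\overline Y_n-1/\overline H$ and $M_n=\overline N_n-\int\overline Y_n\,dF_*/\overline H$.

Form the Riemann sum of $\int_0^xL_n\,dM_n$ over $2^j$ intervals of equal $H$-measure. It is $\prec1/n$ for $j=0$. Consecutive sums differ by $O_\prec(1/n)$ while $2^j\le2n$. The last sum is within $O_\prec(1/n)$ of the integral, because the variation of $M_n$ is bounded. Hence the Nelson–Aalen estimator $\widehat\Lambda_n=\int d\overline N_n/\overline Y_n$ satisfies, uniformly in $x\le Q(b)$,
$$\widehat\Lambda_n(x)+\log(1-F(x))=\int_0^x\frac{dM_n}{\overline Y_n}=\int_0^x\frac{dM_n}{\overline H}+O_\prec(1/n).$$
Its jumps are $\prec1/n$, so $1-\widehat F_n=e^{-\widehat\Lambda_n}+O_\prec(1/n)$. Expanding the exponential finishes the proof. $\square$

The next proof combines Lindeberg's method for mixing sequences (Rio, 1995) with an iterated expansion in the manner of Tikhomirov (1980). Coupling one summand at a time goes back to Zhai (2018), and the use of velocity fields follows Bonis (2020) and Peyre (2018). Cattaneo et al. (2026) use higher-order Lindeberg expansions with Strassen's theorem for independent vectors.

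**Lemma 3.** *There is a coupling with $\sup_{a\le t\le b}|\Psi_n(t)-t-\varepsilon B(t)|\prec\varepsilon^2$.*

**Proof.** Let $J=\lceil\log_2n\rceil$ and $m=\lceil n^\eta\rceil$, and fix a large integer $q$. Constants may depend on $q$.

Let $\mathcal H_j\subset\mathbb R\oplus L^2[a,b]$ consist of the pairs $(c_0,g)$ with $g$ constant on the $2^j$ dyadic subintervals. Let $\Pi_j$ be the projection onto $\mathcal H_j$, and put $\pi_j=\Pi_j-\Pi_{j-1}$ with $\Pi_{-1}=0$. Define $x_i\in\mathcal H_J$ by
$$\langle x_i,(c_0,g)\rangle=c_0\xi_i(a)+\int g\,d\xi_i,$$
and put $S_k=x_1+\dots+x_k$. For points $t$ of the finest grid put $e_t=(1,I_{(a,t]})$, and use the norm $\|x\|=\max_t|\langle x,e_t\rangle|$. Then
$$|\pi_je_t|\le C2^{-j/2},\qquad|\Pi_jx_i|\le C2^{j/2},\qquad E\langle x_i,x\rangle^2\le C|x|^2.$$
The long-run covariance $\Sigma$ of the $x_i$ satisfies $c\le\Sigma\le Cm$, by Assumption (4) and (3.1).

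Independently of the data, take independent centred Gaussian vectors $\zeta_1,\dots,\zeta_n$ with covariance $\Sigma$, and $\zeta_0$ with covariance $m^6\sum_j2^j\pi_j$. Then $\|\zeta_0\|\prec m^3$. Put
$$W_k=S_k+\zeta_{k+1}+\dots+\zeta_n+\zeta_0.$$
Fix $k>qm$ and let $\Theta=\sum_j(c(n-k)+m^62^j)\pi_j$. The Gaussian part of $W_k$ can be written $\Theta^{1/2}\zeta+\zeta'$, with $\zeta$ standard normal and $\zeta'$ independent of it. For smooth $g$ with $0\le g\le1$, put $\bar g(x)=Eg(x+\Theta^{1/2}\zeta+\zeta')$. Gaussian integration by parts gives
$$|\partial_{y_1}\cdots\partial_{y_r}\bar g|\le\sqrt{r!}\,\prod_i|\Theta^{-1/2}y_i|.$$

Call a centred random vector $V$ *admissible* if $E\langle V,x\rangle^2\le Cm^2|x|^2$ and $|\Pi_jV|\le Cm2^{j/2}$ for all $x$ and $j$. Such a vector has $|\Theta^{-1/2}V|\le1/m$ for large $n$. Set $\zeta_k$ to zero on a symmetric event of negligible probability so that it becomes admissible. Then $V_0=\zeta_k-x_k$ and $V_l=S_k-S_{k-lm}$, $1\le l\le q$, are admissible. Define random differential operators, discarding terms of order above $q$, by
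$$R_0=e^{\partial_{V_0}}-1,\qquad R_l=(R_{l-1}-ER_{l-1})(1-e^{-\partial_{V_l}}).$$

The coefficients of $R_{l-1}$ are separated from $S_{k-lm}$ by at least $m$ steps. Their number and size are polynomial in $n$. Hence $E[(R_{l-1}-ER_{l-1})\bar g(S_{k-lm})]$ is negligible, and Taylor's formula gives
$$E[R_{l-1}\bar g(S_k)]=E[(ER_{l-1})\bar g(S_k)]+E[R_l\bar g(S_k)]+O(m^{-q}).$$
Since $R_l$ starts at order $l+1$, we have $R_q=0$. Therefore
$$Eg(W_{k-1})-Eg(W_k)=\sum_{r=1}^qE\langle c_r,\nabla^r\bar g(S_k)\rangle+O(m^{-q}).\tag{3.4}$$
Each $c_r$ is a bounded linear combination of tensors $E[V^{(1)}\otimes\dots\otimes V^{(r)}]$ with admissible factors. Products of expectations are put in this form by using independent copies. We have $c_1=0$. The quadratic form of $c_2$ is $\frac12E\langle V_0,x\rangle^2+E\langle V_0,x\rangle\langle V_1,x\rangle$, which is negligible by the definition of $\Sigma$.

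For $r\ge3$, telescope $\Pi_J^{\otimes r}$ into $O(J)$ terms. In each term one factor is $\pi_j$, and the others are $\Pi_j$ or $\Pi_{j-1}$. Integrate by parts in $\zeta$ along those other $r-1$ factors. The term becomes $E\langle\nabla g(W_k),v\rangle$, where $v$ is a polynomial in $\zeta$ and
$$\|\langle v,e_t\rangle\|_{L^2}\le C\,\big|E[\langle V,\pi_je_t\rangle\,\widetilde V_2\otimes\dots\otimes\widetilde V_r]\big|_{\rm HS}.$$
Here $V$ is admissible. Each $\widetilde V_i$ is $\Theta^{-1/2}$ times a projected admissible vector. It has covariance at most $Cm^2/(n-k+1)$ and length at most $\min\{1,\,Cm2^{j/2}(n-k+1)^{-1/2}\}$.

Pair the tensor with a unit tensor and apply the Cauchy–Schwarz inequality. Use the covariance bound for $V$ and $\widetilde V_2$, and the length bounds for the rest. The right side is then at most $Cm^3/(n-k+1)$, because the powers of $2^j$ cancel.

Let $r_k=m^4/(n-k+1)$, and let $\|\cdot\|'$ be the dual norm. The sum of all the vectors $v$ has norm at most $r_k$ outside an event of negligible probability. So (3.4) gives, whenever $\|\nabla g\|'\le1/r_k$,
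$$Eg(W_{k-1})\le E\big[g(W_k)+r_k\|\nabla g(W_k)\|'\big]+O(m^{-q}).$$
Apply this to mollifications of $g(x)=\big(1-\exp\{\operatorname{dist}(x,E)/r_k-m\}\big)_+$, which satisfy $g+r_k\|\nabla g\|'\le1$. Strassen's theorem couples $W_{k-1}$ and $W_k$ within distance $mr_k$, except with probability $O(m^{-q})$.

Glue these couplings, and note that $\|W_{qm}-W_0\|\prec m$. Then $\|S_n-\sum_{i\ge1}\zeta_i\|\le m^6$ except with probability $O(nm^{-q})$. Between grid points, both $\sum\xi_i$ and $\sqrt n\,B$ oscillate by $O_\prec(1)$. Since $\eta$ and $q$ are arbitrary, Lemma 2 completes the proof. $\square$

Let $T$ lie in the interior of $T'=[a',b']\subset(a,b)$. For a function $\Psi$ on $T'$, put
$$\Psi^{\leftarrow}(p)=a'+\big|\{t\in T':\Psi(t)<p\}\big|.$$
For nondecreasing $\Psi$ this is the usual inverse. Take $\widetilde B$ from Lemma 1 on $T'$ with $A$ large, and define
$$\beta_\varepsilon(p)=\varepsilon^{-1}\big[p-(\mathrm{id}+\varepsilon\widetilde B)^{\leftarrow}(p)\big].$$

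**Lemma 4.** *Uniformly on $T$, we have $\beta_\varepsilon\prec1$ and $\beta_\varepsilon(p)-\beta_\varepsilon(p')\prec|p-p'|^{1/2}+\varepsilon$. If $r\ge\varepsilon$ and $\sup_{T'}|\Psi-\mathrm{id}-\varepsilon B|\prec\varepsilon r$, then*
$$\sup_T\big|\varepsilon^{-1}(\mathrm{id}-\Psi^{\leftarrow})-\beta_\varepsilon\big|\prec r.$$
*In the coupling of Lemma 3, $\sup_T|\rho_n-\beta_\varepsilon|\prec\varepsilon$.*

**Proof.** By (3.3), $\widetilde B(s)-\widetilde B(t)\prec|s-t|^{1/2}$ simultaneously in $s$ and $t$. Hence the set $\{t:|t+\varepsilon\widetilde B(t)-p|\le x\}$ has diameter $\prec x+\varepsilon^2$. This proves the displayed bound. It also shows that $\beta_\varepsilon(p)=\widetilde B(t)+O_\prec(\varepsilon)$ whenever $t+\varepsilon\widetilde B(t)=p$, which gives the first two bounds.

Finally, $Q_n=Q\circ\Psi_n^{\leftarrow}$ on $T$ outside an event of negligible probability. A second order expansion of $Q$ gives the last assertion. $\square$

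**Lemma 5.** *Let $0<\sigma\le1$, and suppose that $\omega_T(h)=O(h^\sigma)$ for every $T$. Then for every $T$ there are copies $B_n$ of $B$ with $\sup_T|\rho_n-B_n|\prec\varepsilon^\sigma$.*

**Proof.** We first couple $B$ with $B\circ\phi$ on a finite subset of $T'$, for $\phi\in\mathcal D_{T'}(h)$. Symmetrizing (2.2), write
$$(\Gamma\circ\phi-\Gamma)(s,t)=D(s,t)+D(t,s),\qquad \sup_s\|D(s,\cdot)\|_{H^1}\le Ch^\sigma.$$
By Assumption (4), the reproducing kernel space of $B$ contains $H^1$ continuously. So there are variables $R(s)$ in the linear span of $B$ with $ER(s)B(t)=D(s,t)$ and $ER(s)^2\le Ch^{2\sigma}$.

The vector $B+R$ has the same covariance as $B\circ\phi+R'$, where $R'$ is an independent copy of $R$. Identifying these two vectors gives a jointly Gaussian coupling of $B$ and $B\circ\phi$. In it, each coordinate difference has standard deviation $O(h^\sigma)$.

Now take $\widetilde B$ accurate on a neighbourhood of $T'$. Write it as a finite sum $\sum_l\zeta_lV_l$, with independent standard normal $\zeta_l$ and trigonometric polynomials $V_l$. Let $\mathsf W=(\mathsf W^l)$ be a standard Brownian motion, and consider the Stratonovich flow
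$$d\Phi_r(t)=\varepsilon\sum_lV_l(\Phi_r(t))\circ d\mathsf W^l_r,\qquad\Phi_0(t)=t,\qquad0\le r\le1.$$
The maps $\Phi_r$ are increasing diffeomorphisms. The inverse $\Phi_1^{-1}$ is the time-one map of the same equation driven by $\mathsf W_{1-r}-\mathsf W_1$ (Ikeda and Watanabe, 1989, Chapter V, Section 2). Consequently,
$$\Phi_1^{-1}\ \text{and}\ \Phi_1\ \text{have the same law.}\tag{3.5}$$

The Itô drift is $\frac14\varepsilon^2\frac d{dt}\widetilde\Gamma(t,t)\prec\varepsilon^2$, and $\sup_r|\Phi_r(t)-t|\prec\varepsilon$. Take an equally spaced grid in $T'$ with mesh of order $n^{-1+\eta}$. For grid points $s<t$, the quadratic variation of $\Phi_r(t)-\Phi_r(s)$ grows at a rate $\prec\varepsilon^2|\Phi_r(t)-\Phi_r(s)|$. Stop when this difference reaches $2(t-s)$, and apply Burkholder's inequality. The stopping occurs with negligible probability, and
$$\sup_r|\Phi_r(t)-\Phi_r(s)-(t-s)|\prec\varepsilon(t-s)^{1/2}.$$
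Thus, outside an event of negligible probability, the linear interpolation of every $\Phi_r$ belongs to $\mathcal D_{T'}(h)$ with $h=n^\eta\varepsilon$.

Given the values of a map $\phi$ on the grid, consider matrices $\mathsf P,\mathsf P'$ for which $\mathsf P\zeta+\mathsf P'\zeta'$ has covariance $\Gamma$ on the grid. Here $\zeta'$ is an independent standard normal vector indexed by the grid. Choose them to minimize the largest coordinate variance of $\mathsf P\zeta+\mathsf P'\zeta'-\widetilde B\circ\phi$. The minimum is over a compact set, so the choice can be made measurably in $\phi$. By Lévy's characterization, with an independent Brownian motion $\mathsf W'$,
$$B^*=\int_0^1\mathsf P(\Phi_r)\,d\mathsf W_r+\int_0^1\mathsf P'(\Phi_r)\,d\mathsf W_r'$$
is Gaussian with covariance $\Gamma$.

The coupling constructed at the start and Burkholder's inequality give $\Phi_1=\mathrm{id}+\varepsilon B^*+O_\prec(\varepsilon h^\sigma)$ on the grid. Extend $B^*$ to a copy of $B$. By monotonicity of $\Phi_1$, the bound holds on all of $T'$.

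Glue this coupling to that of Lemma 3 along $B^*$. Lemma 4 gives
$$\rho_n=\varepsilon^{-1}(\mathrm{id}-\Phi_1^{-1})+O_\prec(h^\sigma)\quad\text{on }T.$$
By (3.5), there is another copy $B^{**}$ of $B$ with $\Phi_1^{-1}=\mathrm{id}+\varepsilon B^{**}+O_\prec(\varepsilon h^\sigma)$ on $T'$. Take $B_n=-B^{**}$, and recall that $\eta$ is arbitrary. $\square$

For the converse we decompose $\Gamma$ by frequency. We work on $\mathbb R/2\pi\mathbb Z$, with its distance $|s-t|$. Let $\Delta_M$, $M=1,2,4,\dots$, be smooth Littlewood–Paley projections summing to the identity. For $\psi\in C_c^\infty(a,b)$, put
$$P=P_{MN}=\Delta_M^{(s)}\Delta_N^{(t)}\big[\psi(s)\psi(t)\Gamma(s,t)\big].$$
By symmetry we consider only $M\ge N$. **From now on, $\prec$ and negligibility refer to powers of $M$.** Write
$$\tau=|s-t|+1/N,\qquad\partial_+=\partial_s+\partial_t,\qquad D^y(s,t)=D(s+y,t+y).$$
For $K\in C_c^\infty(\mathbb R)$, put $K_\ell(y)=K(y/\ell)/\ell$ and $P_\ell=\int K_\ell(y)P^y\,dy$. Finally, let
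$$\|D\|_*=\inf_{D=D_1+D_2}\big\{N\|D_1\|_{L^\infty_sL^2_t}+M\|D_2\|_{L^\infty_tL^2_s}\big\}.$$
This norm has three elementary properties.

(N1) It is translation invariant and increasing in $|D|$. If $D$ vanishes for $|s-t|>\lambda$, then $\|D\|_*\le CN\sqrt\lambda\sup|D|$. For kernels supported on squares $I\times I$ whose sides have bounded overlap, the norm of the sum is at most $C$ times the largest norm.

(N2) By duality, $\|D\|_*$ is the supremum of $\iint\chi_0D$ over all $\chi_0$ with $\|\chi_0\|_{L^1_sL^2_t}\le N$ and $\|\chi_0\|_{L^1_tL^2_s}\le M$.

(N3) Suppose $D$ has degree $O(M)$ in $s$ and $O(N)$ in $t$. Then $\|D\|_T\le C\|D\|_*$, and $\|\tau^r\nabla D\|_*\le CM\|\tau^rD\|_*$ for $0\le r\le1$. For $D=P$ and $M\ge2$, the last inequality also holds in reverse, up to a constant.

To see (N3), write the relevant projections, derivatives and antiderivatives as convolutions with rapidly decreasing kernels. A translation by $(x,y)$ changes $\tau$ by a factor at most $1+N|x-y|$.

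Take $\widetilde B$ from Lemma 1 with accuracy $M^{-20}$, on an interval large enough to contain in its interior all the intervals used below. Apply (3.3), together with the Cauchy–Schwarz inequality for $P=E[\Delta_M(\psi B)(s)\,\Delta_N(\psi B)(t)]$. This gives
$$|P|\prec M^{-1},\quad|\nabla P|\prec1,\quad N\|P\|_{L^\infty_sL^2_t}\prec M^{-1/2},\quad M\|P\|_{L^\infty_tL^2_s}\prec N^{-1/2}.\tag{3.6}$$
Moving a Lipschitz factor through $\Delta_M\Delta_N$, acting on a bounded function, costs its Lipschitz constant times $C/N$. Hence
$$\nabla P=\psi(s)\psi(t)\,\Delta_M\Delta_N\nabla\widetilde\Gamma+O_\prec(1/N).\tag{3.7}$$

For $1/2\le\sigma\le1$, consider the following conditions, required for every $\psi$ and uniformly in $N\le M$ and $y$:
$$(\mathrm S_\sigma)\quad\|P^y-P\|_*\prec|y|^\sigma,\qquad\qquad(\mathrm W_\sigma)\quad\|\tau^{\sigma/2}P\|_*\prec M^{-\sigma}.$$
It suffices to check $(\mathrm S_\sigma)$ with $|y|+1/M$ in place of $|y|$. Indeed, $\partial_+P=M^2\int\vartheta(My)(P^y-P)\,dy$ for a fixed Schwartz function $\vartheta$. The weaker form therefore gives $\|\partial_+P\|_*\prec M^{1-\sigma}$, which covers $|y|\le1/M$. By (3.6), both conditions always hold for $\sigma=1/2$.

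**Lemma 6.** *If $(\mathrm S_\sigma)$ and $(\mathrm W_\sigma)$ hold, then $\sigma^*\ge\sigma$.*

**Proof.** Take $\psi=1$ near $T$, and let $\phi=\mathrm{id}+hw\in\mathcal D_T(h)$. Composition with the bi-Lipschitz maps $\phi_r=\mathrm{id}+rhw$, $0\le r\le1$, changes the norms (2.2) by bounded factors.

By (3.6), the pieces with $M>h^{-2}$ contribute $O(h^{1-\eta})$ in total, for every $\eta>0$. There are $O(\log^2(1/h))$ other pieces. It is enough to show that $\|P\circ\phi-P\|_T\prec h^\sigma$ for each of them.

Put $\lambda=(hM)^{-2}$. If $\lambda\le1/N$, then $(\mathrm W_\sigma)$ gives $\|P\|_*\prec h^\sigma$, as required. Otherwise let $\vartheta$ be the Fejér kernel of degree $\lceil1/\lambda\rceil-1$, normalized by $\vartheta(0)=1$. It satisfies
$$|1-\vartheta(s-t)|\le C(\tau/\lambda)^{\sigma/2},\qquad\tau^{1/2}\vartheta(s-t)\le C\lambda^{(1-\sigma)/2}\tau^{\sigma/2}.$$
Let $K$ be a probability density and put $D=\vartheta(s-t)P_h$. The two conditions and (N3) give
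$$\|P-D\|_*\prec h^\sigma,\qquad\|\partial_+D\|_*+\|\tau^{1/2}\nabla D\|_*\prec h^{\sigma-1}.\tag{3.8}$$

Differentiate $D\circ\phi_r$ in $r$. It then suffices to bound the norm (2.2) of $v(s)\partial_sD+v(t)\partial_tD$ by $O_\prec(h^{\sigma-1})$. Here $v=w\circ\phi_r^{-1}$, extended to the circle with bounded Hölder norm of order $1/2$.

The Fejér mean $v_M$ of degree $M$ satisfies $|v-v_M|\le CM^{-1/2}$. By (3.6) and Bernstein's inequality,
$$\sup_s\|(v-v_M)(s)\,\partial_sD(s,\cdot)\|_{H^1}\prec1,\qquad\sup_t\|(v-v_N)(t)\,\partial_tD(\cdot,t)\|_{H^1}\prec1.$$
What remains is $v_M(s)\partial_+D+(v_N(t)-v_M(s))\partial_tD$. It has the degrees required in (N3), and its modulus is at most $C(|\partial_+D|+\tau^{1/2}|\nabla D|)$. Now apply (3.8). $\square$

To derive the two conditions from (2.1), we test $\beta_\varepsilon$ against smooth functions. If $g'$ is supported in the interior of $T'$, Fubini's theorem gives the exact identity
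$$\int g'(p)\beta_\varepsilon(p)\,dp=\varepsilon^{-1}\int_{T'}\big[g(t+\varepsilon\widetilde B(t))-g(t)\big]\,dt.\tag{3.9}$$
Its expansion in $\varepsilon$ begins with $\int g'\,(\widetilde B-\varepsilon\widetilde B\widetilde B')$.

**Lemma 7.** *Let $\eta>0$, $\lambda\ge1/M$ and $M^{-5}\le\varepsilon\le M^{-1-\eta}\lambda^{-1/2}$. There is $q=q(\eta)$ such that, for every smooth $g$ supported in a subinterval of $T$ of length at most $\lambda$,*
$$\int g'\beta_\varepsilon\prec\sum_{l=0}^qM^{-l}\|g^{(l)}\|_2.$$

**Proof.** Fix $p$ in the support of $g$. Choose $t_0$ with $t_0+\varepsilon\widetilde B(t_0)=p$, and put $z(t)=\widetilde B(t)-\widetilde B(t_0)$. Outside an event of negligible probability, (3.9) equals
$$\varepsilon^{-1}\int_{|t-t_0|\le2\lambda}\big[g(p+t-t_0+\varepsilon z(t))-g(p+t-t_0)\big]\,dt.$$
Here $M\varepsilon z\prec M^{-\eta}$, so the Taylor remainder of a sufficiently high fixed order obeys the required bound. After an integration by parts, the Taylor terms are constant multiples of
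$$\varepsilon^l\int g_l\,z^l\,\widetilde B',\qquad g_l(t)=g^{(l)}(p+t-t_0).$$

First let $t_0$ be deterministic, and compute the second moment of the integral by Wick's formula. The pairings that join the two factors $\widetilde B'$ give
$$E\iint(g_lz^l)(s)\,(g_lz^l)(t)\,\partial_s\partial_t\widetilde\Gamma(s,t)\,ds\,dt\prec\lambda^l\|g_l\|_2^2,$$
by (3.3). In every other pairing, each factor $\widetilde B'$ is joined to a factor $z$. Those pairings give $O_\prec(\lambda^{l-1}\|g_l\|_1^2)$, which obeys the same bound.

Each Taylor term is therefore $\prec M^{-l}\|g^{(l)}\|_2$. Its derivative in $t_0$ is $\prec M^C(\|g^{(l)}\|_2+\|g^{(l+1)}\|_2)$. A polynomially fine grid now makes the estimate simultaneous in $t_0$. $\square$

We note here that $\kappa^*\le1/2$. With probability tending to one, $Q_n$ increases by a fixed positive amount on $T$ while taking at most $n$ values. So $\rho_n$ has a jump of size at least $cn^{-1/2}$, and no continuous process approximates it within $o_P(n^{-1/2})$.

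**Lemma 8.** *Let $\kappa<\kappa^*$, and fix $T$ and $K$. Suppose that*
$$1/N\le\lambda\le1,\qquad M^{-3}\le h\le\ell\le M^{-1/2},\qquad hM\sqrt\lambda\le1.$$
*Let $I\subset T$ be an interval of length at most $4\lambda$, let $u,v\in I$, and put*
$$\theta_y(s)=\lambda^{-1/2}\big[\Gamma(v+y,s+y)-\Gamma(u+y,s+y)\big].$$
*Then*
$$\big\|1_{I\times I}\,\{\Gamma(u,s)\partial_sP_\ell+\Gamma(u,t)\partial_tP_\ell\}\big\|_*\prec\ell^{2\kappa}/h,\tag{3.10}$$
$$\Big\|1_{I\times I}\int K_\ell(y)\{\theta_y(s)\partial_sP^y+\theta_y(t)\partial_tP^y\}\,dy\Big\|_*\prec\ell^{2\kappa}/h.\tag{3.11}$$

**Proof.** Fix a small $\eta>0$. It suffices to prove the bounds up to a factor $M^{C\eta}$ with an absolute constant $C$. If $N\le M^{2\eta}$, they follow from (N1) and (3.6). Assume $N>M^{2\eta}$.

*An odd test functional.* Take $\chi_0$ as in (N2), supported in $I\times I$, and put
$$\chi=\partial_s^{-1}\partial_t^{-1}\Delta_M\Delta_N\big[\psi(s)\psi(t)\chi_0\big].$$
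Cut $\chi$ off smoothly at distance $M^\eta/N$ from $I\times I$. This changes each derivative negligibly. The support is now in a square of side $\lambda'=CM^\eta\lambda$, and
$$\|\partial_s\partial_t^l\chi\|_{L^1_sL^2_t}+\|\partial_t\partial_s^l\chi\|_{L^1_tL^2_s}\le C_lM^l,\qquad|\nabla^l\chi|\le C_lM^{l+1}.\tag{3.12}$$

Let $K^0$ be a smooth compactly supported probability density. For (3.10) and (3.11) respectively, take
$$L_y(p)=K^0_h(p-u),\qquad L_y(p)=\lambda^{-1/2}\big[K^0_{1/M}(p-v-y)-K^0_{1/M}(p-u-y)\big].$$
For a path $x$, define
$$\mathcal Q_y(x)=\iint\partial_s\partial_t\chi(s,t)\,x(s+y)x(t+y)\,ds\,dt,\qquad\mathcal C(x)=\int K_\ell(y)\,\mathcal Q_y(x)\Big(\int L_yx\Big)dy.$$
Put $\varepsilon_0=1/\lceil M^{2\eta}/h\rceil$. We use the values $\varepsilon=\varepsilon_0/j$ for boundedly many positive integers $j$. Each corresponds to an integer sample size $n$ that lies between two fixed powers of $M$.

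*Its mean is small.* Lemma 4 and (2.1) couple $\beta=\beta_\varepsilon$ with $\mathcal G_n$. Since $-\mathcal G_n$ has the law of $\mathcal G_n$, there is a copy $\beta^\circ$ of $\beta$ with
$$E\|\beta+\beta^\circ\|_\infty\prec\varepsilon^{2\kappa},$$
the norm being taken on a neighbourhood of $T$. Lemma 7 and (3.12) give
$$\int\Big|\int\partial_s\partial_t\chi(s,t)\,\beta(t+y)\,dt\Big|\,ds\prec1.$$
The same bound holds with $s$ and $t$ interchanged, and for $\beta^\circ$. Hence $\mathcal Q_y(\beta)-\mathcal Q_y(\beta^\circ)\prec\|\beta+\beta^\circ\|_\infty$.

Adding a constant to either factor does not change $\mathcal Q_y$, so Lemma 4 also gives $\mathcal Q_y(\beta)\prec\sqrt{\lambda'}$. Furthermore, $\int L_y\beta\prec1$ and $\|L_y\|_1\le2\lambda^{-1/2}$. Therefore
$$2\,|E\mathcal C(\beta_\varepsilon)|=\big|E[\mathcal C(\beta)+\mathcal C(\beta^\circ)]\big|\prec M^\eta\varepsilon^{2\kappa}.\tag{3.13}$$

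*Its mean is almost a polynomial in $\varepsilon$.* Consider the second choice of $L_y$. Then $\mathcal C(x)=\iiint(\partial_1\partial_2\partial_3\Xi)\,x^{\otimes3}$, where $\Xi$ is supported within $C\lambda'$ of the diagonal and is bounded by a fixed power of $M$. Each derivative of $\Xi$ costs a factor $O(M)$. A derivative along $(1,1,1)$ can instead be placed on $K_\ell$, where it costs $O(1/\ell)$. The marginals of $\Xi$ have the same properties.

By (3.9), $\varepsilon^3\mathcal C(\beta_\varepsilon)$ is a signed sum of integrals of $\Xi$ and its marginals, evaluated at the points $t_i+\varepsilon\widetilde B(t_i)$. Wherever an integrand is nonzero, $\widetilde B(t_i)-\widetilde B(t_j)\prec\sqrt{\lambda'}$. So on $[0,\varepsilon_0]$ the $r$th derivative in $\varepsilon$ is
$$\prec M^{C}\big(1/\ell+M\sqrt{\lambda'}\big)^r\le M^{C}(M^\eta/h)^r,$$
with $C$ independent of $r$. For the first choice of $L_y$, which does not depend on $y$, apply the same argument to the two factors of $\mathcal C$ separately.

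Since $\varepsilon_0\le hM^{-2\eta}$, the function $E\mathcal C(\beta_\varepsilon)$ is within $O(M^{-10})$ of its Taylor polynomial $\mathcal P(\varepsilon)$ of some degree $q=q(\eta)$. Every polynomial of degree $q$ satisfies
$$\varepsilon_0|\mathcal P'(0)|\le C_q\max_{1\le j\le q+1}|\mathcal P(\varepsilon_0/j)|.\tag{3.14}$$
Together with (3.13), this gives $\mathcal P'(0)\prec M^{3\eta}h^{2\kappa-1}$.

*The linear coefficient.* By the expansion of (3.9) and Wick's formula, $-\mathcal P'(0)$ is obtained by pairing the kernel of $\mathcal C$ with
$$\sum_{\text{cyclic in }(s,t,p)}\Big\{\tfrac12\,\widetilde\Gamma(t,p)\,\tfrac d{ds}\widetilde\Gamma(s,s)+\partial_s\big[\widetilde\Gamma(s,t)\widetilde\Gamma(s,p)\big]\Big\}.$$
Integrate against $L_y(p)$, and put $g_y(s)=\int\widetilde\Gamma(s,p)L_y(p)\,dp$. Two of the resulting terms form
$$D_y=g_y(s)\partial_s\widetilde\Gamma+g_y(t)\partial_t\widetilde\Gamma.$$
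By (3.3), every other term is Lipschitz in one of $s$ and $t$, with constant $\prec\lambda^{-1/2}$. Integrating by parts in that variable and using (3.12), we bound its contribution by $O_\prec(\sqrt{\lambda'/\lambda})$. Thus
$$\iint\chi_0(s,t)\,\psi(s)\psi(t)\int K_\ell(y)\,(\Delta_M\Delta_ND_y)^y\,dy\,ds\,dt\prec M^{3\eta}h^{2\kappa-1}.$$

Move $g_y$ through $\Delta_M\Delta_N$ and use (3.7). The kernel paired with $\chi_0$ becomes the one in (3.10) or (3.11), with a pointwise error $\prec\ell+\lambda^{-1/2}/N$. This error also covers the removal of $K^0$, the translation of $\psi$, and, in the first case, the translation of $g_y$. By (N1), its norm on $I\times I$ is $\prec\ell/h$. Both $\ell/h$ and $h^{2\kappa-1}$ are at most $\ell^{2\kappa}/h$. Taking the supremum over $\chi_0$ proves the lemma. $\square$

**Lemma 9.** *Conditions $(\mathrm S_\sigma)$ and $(\mathrm W_\sigma)$ hold whenever $1/2\le\sigma<2\kappa^*$.*

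**Proof.** Fix $1/4<\kappa<\kappa^*$. By (3.7), the part of $\nabla P$ outside $(\operatorname{supp}\psi)^2$ has norm $\prec1$. This is harmless in every estimate below, so we work on a fixed $T^2$ containing that set in its interior.

Divide $\{|s-t|\ge1/N\}$ into $O(\log M)$ bands $\lambda\le|s-t|\le2\lambda$. Cover each band by *small squares* of side $\lambda M^{-\eta}$ with centres $(u,v)$. By (N1), a bound on every small square gives the same bound on the band, up to a factor $CM^{2\eta}$. As $\eta$ is arbitrary, we omit such factors.

*Step 1. We show that*
$$\|\tau\nabla P\|_*\prec M^{1-2\kappa},\qquad\|\tau P\|_*\prec M^{-2\kappa}.\tag{3.15}$$
Take $h=\ell=M^{-1-\eta}$. Choose $K$ with integral one and enough vanishing moments that $\nabla P_\ell-\nabla P=O(1/M)$. Apply (3.10) at $u$ and at $v$.

On a small square, the coefficient matrix of these two relations is within $o(\lambda)$ of the covariance matrix of $(B(u),B(v))$. By Assumption (4), its inverse has norm $O(1/\lambda)$. Solving for $\nabla P$ gives the first bound on the bands. On $\{|s-t|\le1/N\}$ it follows from (3.6). The second bound follows from (N3).

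*Step 2. If $\sigma<2\kappa$, then $(\mathrm W_\sigma)$ implies $(\mathrm S_{\sigma'})$ with $\sigma'=\sigma+(2\kappa-\sigma)/6$.* We first show, for each fixed $K$, that
$$\ell\,\|\partial_+P_\ell\|_*\prec\ell^{\sigma'},\qquad M^{-2}\le\ell\le1.\tag{3.16}$$
For $\ell\ge M^{-1/2}$ this follows from $\|P\|_*\prec M^{-1/2}$. Otherwise put
$$z=\ell^{(2\kappa-\sigma)/3},\qquad h=z\ell,\qquad\lambda=\min\{z^2,(hM)^{-2}\}.$$
We bound the left side of (3.16) on three regions, each invariant under diagonal translations.

* On $\{\tau>z^2\}$, (3.15) gives the bound $z^{-2}M^{-2\kappa}\min(\ell M,1)\le z^{-2}\ell^{2\kappa}$.
* On $\{\tau>(hM)^{-2}\}$, condition $(\mathrm W_\sigma)$ gives the bound $h^\sigma$.
* The region $\{\tau\le\lambda\}$ is empty unless $\lambda\ge1/N$. On it we use (3.10). The kernel there equals $\Gamma(u,s)\partial_+P_\ell+O_\prec(\tau|\nabla P_\ell|)$, and $\Gamma(u,s)$ is bounded below because $\lambda\to0$. With $(\mathrm W_\sigma)$, we get the bound $z^{-1}\ell^{2\kappa}+\ell\lambda^{1-\sigma/2}M^{1-\sigma}\le z^{-1}\ell^{2\kappa}+h^\sigma$.

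Since $\sigma\ge1/2$, all these bounds are $O(\ell^{\sigma'})$. This proves (3.16).

Now let $K$ be a probability density. The function $K-K_2$ has a compactly supported primitive. Applying (3.16) to that primitive gives $\|P_\ell-P_{2\ell}\|_*\prec\ell^{\sigma'}$. Also $\|P-P_\ell\|_*\prec1/M$ when $\ell\le2M^{-2}$. Summing over dyadic scales, we obtain $\|P-P_\ell\|_*\prec\ell^{\sigma'}$ for $\ell\ge1/M$. With $\ell=|y|+1/M\le1$,
$$\|P^y-P\|_*\le2\|P-P_\ell\|_*+|y|\,\|\partial_+P_\ell\|_*\prec\ell^{\sigma'}.$$
Larger $|y|$ are covered by (3.6).

*Step 3. If $\sigma\le2\kappa$, then $(\mathrm S_\sigma)$ implies $(\mathrm W_\sigma)$.* Use (3.11) with $h=\ell=1/(M\sqrt\lambda)$ and a probability density $K$. On a small square, $\theta_y\prec\sqrt\lambda$, and Assumption (4) gives
$$\theta_y(t)-\theta_y(s)=\lambda^{-1/2}\big[\operatorname{Var}(B(v+y)-B(u+y))+o(\lambda)\big]\ge c'\sqrt\lambda.$$
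Write the expression in braces in (3.11) as
$$[\theta_y(t)-\theta_y(s)]\,\partial_tP+[\theta_y(t)-\theta_y(s)]\,\partial_t(P^y-P)+\theta_y(s)\,\partial_+P^y.$$
By $(\mathrm S_\sigma)$ and (N3), the last two terms have norm $\prec\sqrt\lambda\,(M\ell^\sigma+M^{1-\sigma})\le2\ell^{\sigma-1}$. So on the band, $\partial_tP$ has norm
$$\prec\lambda^{-1/2}\ell^{\sigma-1}=\lambda^{-\sigma/2}M^{1-\sigma}.$$
The same holds for $\partial_sP=\partial_+P-\partial_tP$. On $\{|s-t|\le1/N\}$, (3.6) bounds the norm of $\tau^{\sigma/2}\nabla P$ by $O_\prec(N^{(1-\sigma)/2})$. Thus $\|\tau^{\sigma/2}\nabla P\|_*\prec M^{1-\sigma}$, and (N3) gives $(\mathrm W_\sigma)$.

Start from $\sigma=1/2$ and alternate Steps 2 and 3. The exponents increase to $2\kappa$. Each condition implies the same condition with a smaller exponent; for $(\mathrm W_\sigma)$ this uses $M\sqrt\tau\ge1$. Letting $\kappa\uparrow\kappa^*$ completes the proof. $\square$

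**Proof of Theorem 1.** Lemma 5 gives (2.5) for every $\kappa<\frac12\min(1,\sigma^*)$. Hence $2\kappa^*\ge\min(1,\sigma^*)$. Lemma 6 with $\sigma=1/2$ gives $\sigma^*\ge1/2$. Together with Lemma 9, it also gives $\sigma^*\ge2\kappa^*$. Since $\kappa^*\le1/2$, (2.4) follows. The almost sure statement follows from the Borel–Cantelli lemma. $\square$

**Proof of Theorem 2.** (a) We verify $(\mathrm S_\sigma)$ and $(\mathrm W_\sigma)$ for $\sigma=\min(d/2,\,1/2+\gamma)$. For $N=1$ they follow from (3.6).

For $N\ge2$, the piece $P$ is the convolution of $\partial_s\partial_t[\psi(s)\psi(t)\Gamma]$ with $(MN)^{-1}k_M\otimes k_N$, where $|k_M(x)|\le C_AM(1+M|x|)^{-A}$. Apply (3.2) with $m=\lceil M^\eta\rceil$. Up to a negligible error, $P=P'+P''$. Here $P'$ comes from the diagonal measure with density $\psi^2/(1-G\circ Q)$. The term $P''$ comes from a signed measure whose variation has marginal densities $O(m)$ and gives mass $O(mh^d)$ to squares of side $h$.

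Smooth the latter measure at scale $1/M$ in both variables. The result is bounded by $CmM^{2-d}$, and its sections have $L^1$ norm $O(m)$. So its sections have $L^2$ norm $O(mM^{1-d/2})$. It follows that $\|P''\|_*\le CmM^{-d/2}$, which gives both conditions for $P''$.

For the diagonal part, the kernel bounds give
$$|P'|\le CM^{-1}(N\tau)^{-2},\qquad|(P')^y-P'|\le C|y|^\gamma M^{-1}(N\tau)^{-2}.$$
Taking $L^\infty_sL^2_t$ norms, we obtain
$$\|\tau^{\sigma/2}P'\|_*\le CM^{-\sigma},\qquad\|(P')^y-P'\|_*\le C|y|^\gamma M^{-1/2}\le C(|y|+1/M)^{\gamma+1/2}.$$
Now apply Lemma 6 and Theorem 1.

(b) We may assume $\kappa>0$. Take smooth $\psi_1,\psi_2\ge0$ with disjoint supports in the interior of $T$. On the Euclidean space of real trigonometric polynomials of degree at most $M$, define vectors $\mathsf y_i(x)$ and a matrix $\mathsf A$ by
$$\langle\mathsf y_i(x),g\rangle=\int(\psi_ig)'x,\qquad\langle g_1,\mathsf Ag_2\rangle=\frac1ME\Big[\int(\psi_1g_1)''B\int(\psi_2g_2)'B\Big].$$
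Then $|\mathsf y_i(x)|\le CM\sup_T|x|$ and $\|\mathsf A\|_{\rm op}\prec1$. Put
$$S=\|\mathsf A\|_{\rm HS},\qquad\mathcal Q(x)=\langle\mathsf y_1(x),\mathsf A\mathsf y_2(x)\rangle,\qquad r=M^{1-2\kappa+\eta}.$$
We use $\varepsilon=\varepsilon_0/j$ for boundedly many $j$, with $\varepsilon_0=1/\lceil M^{1+\eta}\rceil$.

By Lemma 7, every unit linear functional of $\mathsf y_i(\beta_\varepsilon)$ is $\prec1$. Hence $|\mathsf A\mathsf y_2(\beta_\varepsilon)|+|\mathsf A^{\mathsf T}\mathsf y_1(\beta_\varepsilon)|\prec S$. By hypothesis and Lemma 4, $|\mathsf y_i(\beta_\varepsilon)-\mathsf y_i(\mathcal G_n)|=O_P(r)$.

Take independent copies $(\beta,\mathcal G)$ and $(\beta^\circ,\mathcal G^\circ)$ of the coupled pair. Every unit functional of the centred Gaussian vector $\mathsf y_i(\mathcal G-\mathcal G^\circ)$ is $O_P(r)$, uniformly, so it has standard deviation $O(r)$. The difference $\mathcal Q(\mathcal G)-\mathcal Q(\mathcal G^\circ)$ is bilinear in the independent processes $\mathcal G-\mathcal G^\circ$ and $\mathcal G+\mathcal G^\circ$. Condition on the latter, and then return from $\mathcal G$ to $\beta$. This gives
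$$\mathcal Q(\beta)-\mathcal Q(\beta^\circ)=O_P\big(M^\eta r(S+r)\big).\tag{3.17}$$

On the other hand, (3.9) gives $\mathcal Q(\beta_\varepsilon)=\mathcal P(\varepsilon)+O_\prec(1/M)$, where $\mathcal P$ is a polynomial of bounded degree in $\varepsilon$ and $\widetilde B$. By Assumption (4), there is a fixed Gaussian variable $R$ with $ERB(t)=1$ on $\operatorname{supp}\psi_1$ and $ERB(t)=0$ on $\operatorname{supp}\psi_2$.

The coefficient of $\varepsilon$ in $\langle\mathsf y_i(\beta_\varepsilon),g\rangle$ is $\frac12\int(\psi_ig)''\widetilde B^2$. Gaussian integration by parts therefore gives $E[R\,\mathcal P'(0)]=MS^2+o(1)$. By (3.14), one of the variables $\mathcal P(\varepsilon_0/j)$ has standard deviation at least $c'M^{-\eta}S^2-o(1)$. Two independent copies of it differ by half this amount with probability bounded below. Comparison with (3.17) yields $S\prec M^{1-2\kappa}$.

Let $c_{ij}$ be the Fourier coefficients of $\psi_1(s)\psi_2(t)\partial_s\partial_t\Gamma$. By the product rule and (3.3),
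$$\sum_{|i|,|j|\le M}(i/M)^2|c_{ij}|^2\prec S^2+1.$$
Interchange the two variables, and sum over dyadic shells. We obtain $\sum_{|i|,|j|\le M}|c_{ij}|^2\prec M^{2-4\kappa}$.

Put $\mu=\psi_1(s)\psi_2(t)\mu_k$. By (3.2), the $c_{ij}$ are, up to negligible errors, the coefficients of a positive measure dominating $\mu$ plus a function of size $O(M^\eta)$. Positivity of the Fejér kernel gives
$$(\mu\otimes\mu)\{(x,x'):|x-x'|\le1/M\}\prec M^{-4\kappa}.$$
Thus $\iint|x-x'|^{-d}\,d\mu\,d\mu<\infty$ for every $d<4\kappa$. A measure with this property vanishes on sets of dimension less than $4\kappa$ (Mattila, 1995, Chapter 8). Countably many pairs $\psi_1,\psi_2$ cover $E$. $\square$

**Proof of Corollary 1.** Theorem 2(a) with $d=2$ gives $\kappa^*\ge\min(1/2,\,1/4+\gamma/2)$.

For the converse, let $\kappa<\kappa^*$ and $g=1/(1-G\circ Q)$. By (3.2), the increment of $B$ over an interval $I$ of length $h$ has variance $\int_Ig+O(h^{2-\eta})$. The mixed difference of a kernel $D$ over $I\times I$ is at most $2\sqrt h\,\|D\|_T$. Apply Theorem 1 to the translation by $2h$, with $I=[t-h,t]$. Since $g$ is nondecreasing,
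$$h\,[g(t+h)-g(t)]\le\int_{I+2h}g-\int_Ig=O(h^{2\kappa+1/2}),$$
uniformly on compact subintervals. Hence $\gamma\ge2\kappa^*-1/2$. $\square$

**Proof of Corollary 2.** Put $d=4\kappa_0$. Choose a compact set $C_0\subset[1/4,1/3]$ of dimension $d-1$, carrying a probability measure that gives mass $O(h^{d-1})$ to intervals of length $h$. A point, a self-similar Cantor set or an interval will do.

Let the $R_i$ have this law, and let the $V_i$ be uniform on $[0,1]$, all independent. According to independent fair coins, set $X_i=V_i$ or $X_i=V_{i-1}+R_i\pmod1$. Let the $Y_i$ be independent and uniform on $[0,2]$, and take $[a,b]=[1/8,7/8]$. The lifetimes are uniform and 1-dependent, and Remark 1 gives Assumption (4).

The law of $(X_0,X_1)$ is a mixture, with weights $3/4$ and $1/4$, of Lebesgue measure and the law of $(V_0,\,V_0+R_1\bmod1)$. Theorem 2(a) therefore gives $\kappa^*\ge d/4$. The measure $\mu_1$ charges the part of $\{t-s\in C_0\}$ in the interior of $T^2$, a set of dimension $d$. Theorem 2(b) excludes $d/4<\kappa\le1/2$, and the observation before Lemma 8 excludes $\kappa>1/2$. $\square$

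**Proof of Remark 1.** For $t_j\in[a,b]$ and real $c_j$, put
$$g(u)=\sum_jc_jI(u\le t_j),\qquad\tilde g(u)=g(u)-\frac1{1-u}\int_u^bg.$$
Then $\sum c_ic_j(t_i\wedge t_j)=\int_0^bg^2$. With the martingale $\mathcal M_i(u)=I(U_i\le u)+\log(1-u\wedge U_i)$, we have
$$\sum_jc_j\xi_i(t_j)=\int_0^b\tilde g(u)\,\frac{I(Q(u)\le Y_i)}{1-G(Q(u))}\,d\mathcal M_i(u).$$
The map $g\mapsto\tilde g$ is the identity minus a Volterra operator, so it is invertible on $L^2[a',b]$ for each $0\le a'<b$.

If both sequences are independent, the long-run variance is $\int\tilde g^2/(1-G\circ Q)\ge c\int g^2$. If only the $Y_i$ are independent, condition on all the lifetimes. The mean conditional variance gives the lower bound
$$\int_0^b\tilde g^2\,\frac{G\circ Q}{1-G\circ Q}.$$
When $G(Q(a))>0$, the weight is bounded below on $[a',b]$ for some $a'<a$. Since $g$ is constant on $[0,a]$, this integral is again at least $c\int_0^bg^2$. $\square$
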